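# The price of convexity in ARMA spectral approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Georgiou and Lindquist fit a scalar rational spectral density $P/Q$ to a given $\Phi$ by minimizing the convex functional $D(P\|Q\Phi)$. We determine how much accuracy this convexification costs and bound how much another one could recover. We consider all criteria that are convex in $(P,Q)$ and integrate the squared log-spectral error against a positive weight depending continuously on frequency, model and data. The loss of a criterion is the worst first-order ratio of its squared error to the best possible one, for $\Phi$ near an identifiable model. When $P$ and $Q$ have dynamic range at most $\kappa$, the minimax loss tends to $(\kappa+1)^2/4\kappa$ as both orders grow, and the Kullback-Leibler criterion attains this value. When poles and zeros are confined to a fixed disc, the minimax loss is exponential in the smaller order, and we find the exact rate. Among smooth, nondegenerate convex divergences between $P$ and $Q\Phi$, the Kullback-Leibler criterion is optimal in the determinant sense at every model of every order.

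## I. INTRODUCTION

Fitting an ARMA model is a nonconvex problem, and a common remedy is to clear the denominator. Georgiou and Lindquist [1] replace the Kullback-Leibler divergence $D(P/Q\|\Phi)$ by $D(P\|Q\Phi)$, which is convex in the trigonometric polynomials $P$ and $Q$. The new functional recovers exact models, but it weighs errors differently from the old one. It is natural to ask whether a better convex substitute exists.

In this paper we show that, within a large class of frequency-domain criteria, the choice in [1] is already minimax optimal at high orders. The class allows frequency weighting, continuous adaptation to the data, and a different criterion for each order. The obstruction comes from pole-zero cancellation. All pairs $(R,R)$ represent white noise, and convexity along this set prevents a criterion from weighing the frequencies correctly at two well-separated pairs at once.

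Interior minimizers in [1] match covariance lags and cepstral coefficients, an approach developed in [2], [3], [4]. Recent work treats consistency and vector processes [5], [6]. It is well known that linearized rational fitting can be inaccurate, and iterative or multistage corrections go back to [7] (see also [8], [9]). The lower bounds in [10] concern the best rational approximant itself. Closest in spirit to our question is [11], which finds the most efficient convex loss in linear regression. There the obstacle is the noise distribution, whereas here it is the geometry of the model class. We know of no earlier lower bound for a whole class of convex ARMA criteria.

The constant $(\kappa+1)^2/4\kappa$ is the classical Kantorovich *upper* bound on the inefficiency of wrongly weighted least squares [12]. Our contribution is to show that convexity makes it unavoidable. The exact loss of the criterion in [1] is expressed through the canonical correlations of [13] and subspace angles of the kind studied in [14].

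Section II defines the criteria and their loss. Section III states the results and proves two of them. Section IV contains two lemmas, from which the lower bounds are derived in Section V. Section VI gives a global error bound and discusses two-stage methods.

## II. FORMULATION OF THE PROBLEM

Spectra are scalar and even, so we work on $[0,\pi]$ with $d\mu=d\theta/\pi$, which is omitted from integrals. Norms, adjoints and angles refer to $L^2(\mu)$. Let $\mathcal T_k$ denote the cosine polynomials of degree at most $k$, and $\mathcal C_+$ the positive continuous functions with the uniform topology. Put $N=n+m$, $\ell=\min(n,m)$, and
$$\mathcal M=\Big\{x=(P,Q)\in\mathcal T_m\times\mathcal T_n:\ P,Q>0,\ \int P=1\Big\},\qquad \Phi_x=P/Q .$$
A model is *regular* if $P,Q$ are coprime and either $\deg P=m$ or $\deg Q=n$. Regular models are dense. We write
$$\kappa(P)=\frac{\max P}{\min P},\qquad K(\kappa)=\frac{(\kappa+1)^2}{4\kappa}.$$

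We use the divergence in its unnormalized form,
$$\mathbb S(x,\Phi)=D(P\|Q\Phi)=\int\Big(P\log\frac{P}{Q\Phi}-P+Q\Phi\Big).\tag{1}$$
Minimizing over the scale of $Q$ enforces $\int Q\Phi=1$, so this is the problem of [1].

By a *convex criterion* we mean a functional
$$\mathbb F(x,\Phi)=\int W(x,\Phi)\Big(\log\frac{\Phi}{\Phi_x}\Big)^2,\tag{2}$$
where $W:\mathcal M\times\mathcal C_+\to\mathcal C_+$ is continuous and $\mathbb F(\cdot,\Phi)$ is convex for each $\Phi$. The integrand need not be convex, and $W$ may depend on all of $x$ and $\Phi$. We call $w_x=W(x,\Phi_x)$ the *weight* at $x$.

By Taylor's formula, the form (2) covers every $C^2$ pointwise discrepancy that is nonnegative, vanishes only at a match, and has positive curvature there. For (1) we have $W=P(e^h-1-h)/h^2$ with $h=\log(\Phi/\Phi_x)$, so $w_x=P/2$.

The derivative of $x\mapsto\log\Phi_x$ sends $\xi=(\delta P,\delta Q)$ to $\delta P/P-\delta Q/Q$, which lies in
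$$V_x=\mathcal T_N/(PQ).$$
At a regular model, $Q\,\delta P=P\,\delta Q$ forces $\xi$ to be a constant multiple of $x$, and $\int\delta P=0$ gives $\xi=0$. By counting dimensions, the derivative is then a bijection onto $V_x$. For any $x\in\mathcal M$, let $\Pi_x$ be the projection onto $V_x$ that is orthogonal in $L^2(w_x\,d\mu)$.

**Proposition 1:** Let $\mathbb F$ be a convex criterion, $x$ regular, and $h$ continuous. For small $\varepsilon$, the function $\mathbb F(\cdot,\Phi_xe^{\varepsilon h})$ attains its minimum, and every minimizer $\hat x$ satisfies, uniformly in $\theta$,
$$\log\Phi_{\hat x}=\log\Phi_x+\varepsilon\Pi_xh+o(\varepsilon).$$

*Proof:* Uniformly for bounded $\xi$,
$$\varepsilon^{-2}\,\mathbb F(x+\varepsilon\xi,\Phi_xe^{\varepsilon h})\to\int w_x\Big(h-\frac{\delta P}{P}+\frac{\delta Q}{Q}\Big)^2 .$$
The limit is strictly convex, and its minimizer $\xi_0$ corresponds to $\Pi_xh$. Given a sphere around $\xi_0$, the left side is eventually larger on that sphere than at $\xi_0$. By convexity, minimizers exist and all lie inside the sphere. (This argument is standard [15].) ■

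Let $T_g$ be the compression to $V_x$ of multiplication by $g$. The *loss factors* at $x$ are the eigenvalues of
$$\Pi_x\Pi_x^*|_{V_x}=T_w^{-1}T_{w^2}T_w^{-1},\qquad w=w_x.\tag{3}$$
They are the squared secants of the principal angles between $V_x$ and $wV_x$. We denote the largest by $L(x)=\|\Pi_x\|^2$, called the *loss*, and their product by $\Delta(x)$. Both are continuous on $\mathcal M$ and unchanged when $w$ is multiplied by a constant.

The loss is an approximation ratio. Relative to $V_x\oplus V_x^\perp$,
$$\Pi_x=\begin{pmatrix}I&\Gamma\\0&0\end{pmatrix},\qquad L(x)=1+\|\Gamma\|^2.\tag{4}$$
Thus $\|h-\Pi_xh\|^2\le L(x)\operatorname{dist}(h,V_x)^2$, with equality for some nonzero continuous $h\perp V_x$. For this $h$, regular $x$, and $\Phi=\Phi_xe^{\varepsilon h}$,
$$\lim_{\varepsilon\to0}\frac{\|\log\Phi_{\hat x}-\log\Phi\|^2}{\|\log\Phi_x-\log\Phi\|^2}=L(x),\qquad
\lim_{\varepsilon\to0}\frac{D(\Phi_{\hat x}\|\Phi)}{D(\Phi_x\|\Phi)}\ge\frac{L(x)}{\kappa(\Phi_x)}.$$
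Our minimax lower bounds use models with $\Phi_x$ arbitrarily close to $1$. They therefore also apply to the original objective $D(P/Q\|\Phi)$.

There is also a statistical reading. If $h$ is white noise, the usual large-sample model for relative spectral error, then (3) is the covariance of the linearized estimate. Whittle's nonconvex criterion has constant weight, and its covariance is the identity.

## III. OPTIMALITY OF THE KULLBACK-LEIBLER CRITERION

Write $P\propto|b(e^{i\theta})|^2$, where $b(z)=\prod_{i=1}^m(1-\zeta_iz)$ and $|\zeta_i|<1$. Let $\rho_1\ge\dots\ge\rho_m$ be the canonical correlations between past and future of the moving average with density $P$. These are the leading singular values of the Hankel operator $k\mapsto\mathbf P_-(\bar bk/b)$ on $H^2$, where $\mathbf P_-$ retains the negative powers of $z$.

**Theorem 2:** The loss factors of $\mathbb S$ at $x$ are $(1-\rho_j^2)^{-1}$, $j=1,\dots,m$, together with $n+1$ ones. Moreover,
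$$\Delta(x)=\prod_{i,j=1}^m(1-\zeta_i\bar\zeta_j)^{-1},\qquad L(x)\le K(\kappa(P)).$$

For example, when $m=2$ a double zero at $0.9$ gives $\Delta\approx767$, whatever the poles. Our main result is that no convex criterion improves on the bound for $L$ at high orders.

**Theorem 3:** Let $1\le M<\kappa$. There is an $\ell_0=\ell_0(M,\kappa)$ such that, for $n,m\ge\ell_0$, every convex criterion has regular models $x$ with
$$\kappa(P)\le\kappa,\qquad\kappa(Q)\le\kappa,\qquad L(x)>K(M),$$
and with $\Phi_x$ arbitrarily close to $1$. Consequently,
$$\lim_{\min(n,m)\to\infty}\ \inf_{\mathbb F}\ \sup_{\substack{x\text{ regular}\\ \kappa(P),\,\kappa(Q)\le\kappa}}L(x)=\frac{(\kappa+1)^2}{4\kappa}.$$

The next theorem concerns fixed orders. For $0<r<1$, let $L_r$ be the supremum of $L$ over the regular models whose poles and zeros in the unit disc have modulus at most $r$. Put $\gamma=(1+r)/(1-r)$.

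**Theorem 4:** The following hold.

- (i) A convex criterion with $L=1$ at all regular models exists if and only if $\ell=0$.
- (ii) If $\ell\ge2$, every convex criterion has $L_r\ge\gamma^{2\ell-12}/(234\,\ell)^2$, and some convex criterion has $L_r\le\gamma^{2\ell}$. Hence $(\inf_{\mathbb F}L_r)^{1/\ell}\to\gamma^2$ as $\ell\to\infty$.
- (iii) If $\ell\ge3$, every convex criterion has $L_r\ge c_{n,m}\gamma^{\ell-2}$, where $c_{n,m}>0$ depends only on the orders. In particular, its loss is unbounded over the regular models.

For unweighted divergences between $P$ and $Q\Phi$, there is a comparison at each individual model.

**Theorem 5:** Let $f:(0,\infty)^2\to[0,\infty)$ be convex and $C^2$, vanish exactly on the diagonal, and satisfy $\psi(p):=p\,\partial_2^2f(p,p)>0$. For all $n,m$ and all $x\in\mathcal M$, the criterion $\int f(P,Q\Phi)$ satisfies
$$\Delta(x)\ge\prod_{i,j=1}^m(1-\zeta_i\bar\zeta_j)^{-1}.$$
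Equality holds if and only if $\psi$ is constant on the range of $P$, in which case $\Pi_x$ is the same as for $\mathbb S$.

Thus the Hellinger distance ties with $\mathbb S$, while $\int(P-Q\Phi)^2$ has strictly larger $\Delta$ unless $P$ is constant. We prove Theorems 2 and 5 now and postpone the other two to Section V.

*Proof of Theorem 2:* Write $Q\propto|a|^2$ in the same way as $P$, and put $B_a=z^n\bar a/a$ and $B_b=z^m\bar b/b$ on the circle. We take $H^2$ with real Taylor coefficients and set $H(B)=H^2\ominus BH^2$. If $d$ is a real polynomial of degree at most $N$ with no zeros in the closed disc, then $H(z^N\bar d/d)=\{p/d:\deg p<N\}$. The map
$$(c,k)\mapsto c+\sqrt2\operatorname{Re}(zk)\tag{5}$$
is an isometry from $\mathbb R\oplus H^2$ to $L^2(\mu)$. It takes $\mathbb R\oplus H(z^N\bar d/d)$ into $\mathcal T_N/|d|^2$, and onto it by dimension.

Taking $d=ab$ and $d=a$, we identify $V_x$ and $PV_x$ with
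$$\mathbb R\oplus H(B_a)\oplus B_aH(B_b)\quad\text{and}\quad\mathbb R\oplus H(B_a)\oplus B_aH(z^m).$$
Hence $n+1$ angles vanish, and the others are the angles between $H(B_b)$ and $H(z^m)$. Their sines are the singular values of the projection of $B_bH^2$ into $H(z^m)$. This projection sends $B_bk$ to $z^m\mathbf P_-(\bar bk/b)$, so the sines are the $\rho_j$.

Subtracting the analytic function $c/b^2$ from $\bar b/b$ does not change the Hankel operator. Therefore
$$\rho_1\le\min_c\big\|1-c/|b|^2\big\|_\infty=\frac{\kappa(P)-1}{\kappa(P)+1},$$
which gives the bound on $L$.

For distinct $\zeta_i$, the functions $(1-\zeta_iz)^{-1}$ form a basis of the complexification of $H(B_b)$. By Cauchy's formula, their Gram determinant is $\prod_{i<j}|\zeta_i-\zeta_j|^2/\prod_{i,j}(1-\zeta_i\bar\zeta_j)$. Their projections into $H(z^m)$ have Gram determinant $\prod_{i<j}|\zeta_i-\zeta_j|^2$. The quotient is the product of the squared secants. Repeated zeros follow by continuity. ■

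*Proof of Theorem 5:* The weight is $\frac12P\psi(P)$. We first show that $\psi$ is nondecreasing. If $p_1<p_2$ and $0<t<p_1/p_2$, then $p_1=tp_2+(1-t)p_3$ with $p_3>0$. Convexity gives
$$f(p_1,p_1+\varepsilon)\le t\,f(p_2,p_2+\varepsilon/t).$$
Dividing by $\varepsilon^2$, letting $\varepsilon\to0$, and then letting $t\to p_1/p_2$, we get $\psi(p_1)\le\psi(p_2)$.

Define $\Lambda(g)=\log\det T_{e^g}$. By (3), the weight $e^g$ has $\log\Delta=\Lambda(2g)-2\Lambda(g)$. Let $E$ be the orthogonal projection onto $e^{g/2}V_x$, with kernel $E(\theta,\phi)$. Differentiating twice and using $E^2=E$ gives
$$\Lambda''(g)[\xi,\eta]=\operatorname{tr}(E\xi\eta)-\operatorname{tr}(E\xi E\eta)
=\tfrac12\iint E(\theta,\phi)^2\,(\xi(\theta)-\xi(\phi))(\eta(\theta)-\eta(\phi)),$$
the familiar covariance formula for determinantal point processes.

Put $\eta=\log\psi(P)$ and $g_t=\log P+t\eta$. Then
$$\frac{d}{dt}\big[\Lambda(2g_t)-2\Lambda(g_t)\big]=2\int_1^2\Lambda''(sg_t)[g_t,\eta]\,ds .$$
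Since $\psi$ is nondecreasing,
$$(g_t(\theta)-g_t(\phi))(\eta(\theta)-\eta(\phi))\ge t(\eta(\theta)-\eta(\phi))^2 .$$
The kernel $E$ is a positive function times a nonzero polynomial in $\cos\theta,\cos\phi$, so it is nonzero almost everywhere. The derivative is therefore positive for $t>0$ unless $\eta$ is constant, in which case it vanishes. Integrating over $0\le t\le1$ and applying Theorem 2 completes the proof. ■

## IV. CANCELLATION AND THE DISTRIBUTION OF WEIGHT

The first lemma is the only place where convexity enters the estimates for $L$, and it uses only the spectrum $\Phi=1$.

**Lemma 6:** Let $R_1,R_2\in\mathcal T_\ell$ be positive with mean one, and suppose $R_2\le\kappa R_1$. For every convex criterion and every $u\in\mathcal T_\ell$,
$$\int(u/R_1)^2\,w_{(R_1,R_1)}\le\kappa\int(u/R_2)^2\,w_{(R_2,R_2)} .$$

*Proof:* For $0<t<1/\kappa$ we have $R_1=tR_2+(1-t)R_3$, where $R_3>0$ has mean one. Since $\mathbb F((R_3,R_3),1)=0$,
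$$\mathbb F((R_1,R_1+\varepsilon u),1)\le t\,\mathbb F((R_2,R_2+\varepsilon u/t),1).$$
Divide by $\varepsilon^2$, let $\varepsilon\to0$, and then let $t\to1/\kappa$. ■

When $R_1/R_2$ varies widely, this forces one of the two weights to be uneven. An uneven weight need not cause a large loss, however, because it may oscillate on scales that $V_x$ does not resolve. The next lemma relates the loss to averages of the weight, with no assumption on its oscillation.

For $F:[0,\pi]\to\mathbb R^2$, put $G(F)=\int FF^T$ and $A(F)=\sqrt{\det G(F)}$. Write $y\wedge y'=y^TJy'$ with $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and $\tilde f=f/\sqrt{\sin\theta}$.

**Lemma 7:** Let $x\in\mathcal M$ and $L=L(x)$. There are a positive constant multiple $w$ of $w_x$ and a continuous $\beta:[0,\pi]\to\mathbb R^2$ such that, with $\alpha=w\beta$, the following hold.

- (i) $\Pi_x$ has kernel $\beta(\theta)\wedge\alpha(\phi)/(\cos\theta-\cos\phi)$.
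- (ii) $G(\beta)=I$, $\ G(\alpha)\le4LI$, and $\int w\sin\theta\le8L$.
- (iii) If $f\in V_x$ vanishes at $0$ and $\pi$, then
$$\int f^2w\le2A(\tilde f\alpha),\qquad\Big(\int f^2\Big)^2\le2A(\tilde f\beta)\int f^2w .$$

*Proof:* Apply the Christoffel-Darboux formula [16] to polynomials in $\cos\theta$ with measure $w_x(PQ)^{-2}d\mu$. It shows that the reproducing kernel of $V_x$ in $L^2(w_x\,d\mu)$ has the form
$$C(\theta,\phi)=\frac{\beta(\theta)\wedge\beta(\phi)}{\cos\theta-\cos\phi},$$
where the components of $PQ\beta$ are multiples of the orthogonal polynomials of degrees $N+1$ and $N$. Replacing $\beta$ by $G(\beta)^{-1/2}\beta$ multiplies $C$ by a positive constant, which amounts to rescaling the weight. This defines $w$ and gives (i) and $G(\beta)=I$.

The commutator of multiplication by $\cos\theta$ with $\Pi_x$ has kernel $\beta(\theta)\wedge\alpha(\phi)$ and norm at most $2\sqrt L$. Since $\beta_1,\beta_2$ are orthonormal, this means $G(\alpha)\le4LI$.

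Next, $1\in V_x$, so $\Pi_x1=1$. Almost everywhere, therefore,
$$w(\theta)\sin\theta=\alpha(\theta)\wedge\ \mathrm{p.v.}\!\int\frac{\sin\theta\ \alpha(\phi)}{\cos\theta-\cos\phi}\,d\mu(\phi).$$
The singular integral maps $\cos k\phi$ to $-\sin k\theta$, so it is a contraction. Hence $\int w\sin\theta\le2\|\alpha_1\|\|\alpha_2\|\le8L$, which completes (ii).

For (iii), consider the antisymmetric form
$$\mathcal H(F_1,F_2)=\mathrm{p.v.}\!\iint\frac{\sqrt{\sin\theta\sin\phi}}{\cos\theta-\cos\phi}\,F_1(\theta)F_2(\phi).$$
The substitution $y=\cos\theta$, $F\mapsto F/\sqrt{\pi\sin\theta}$ is unitary onto $L^2(-1,1)$. It turns $\mathcal H$ into the form of the Hilbert transform, with kernel $1/(\pi(y-y'))$. Thus $|\mathcal H(F_1,F_2)|\le\|F_1\|\|F_2\|$. By antisymmetry we may remove from $F_2$ its component along $F_1$, so in fact $|\mathcal H(F_1,F_2)|\le A(F)$. For bounded $\tilde g$ it follows that
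$$\iint C(\theta,\phi)g(\theta)g(\phi)=2\mathcal H(\tilde g\beta_1,\tilde g\beta_2)\le2A(\tilde g\beta).$$
For $g=fw$, the left side equals $\int f^2w$. For $g=f$, it equals the maximum of $(\int fv)^2/\int v^2w$ over nonzero $v\in V_x$, and we take $v=f$. ■

We shall use the lemmas at two models $x_\pm=(R_\pm,R_\pm)$ with $\kappa^{-1}\le R_+/R_-\le\kappa$. Let $w_\pm$ be their weights, rescaled as in Lemma 7, and let $c>0$ be the ratio of the scale factors. Then, for all $u\in\mathcal T_\ell$,
$$\int(u/R_+)^2w_+\le c\,\kappa\int(u/R_-)^2w_-,\tag{6a}$$
$$\int(u/R_-)^2w_-\le c^{-1}\kappa\int(u/R_+)^2w_+.\tag{6b}$$
Note also that $u/R_\pm\in V_{x_\pm}$.

## V. PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3:* Choose $0<\lambda<1$ with $\lambda^8\kappa>M$. By Hilbert's inequality with its sharp constant [17], the kernel $1/(\pi(s+t))$ has norm one on $L^2(0,\infty)$. By truncation and dilation, there are $0<\delta<\delta'<1$ with $\cos\delta'\ge\lambda$ such that its norm on $L^2(\delta,\delta')$ exceeds $\lambda$. Put
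$$I_+=[\tfrac\pi2-\delta',\tfrac\pi2-\delta],\qquad I_-=[\tfrac\pi2+\delta,\tfrac\pi2+\delta'],\qquad R_\pm=1\pm\frac{\kappa-1}{\kappa+1}S,$$
where $S$ is a Fejér mean of $\operatorname{sign}\cos\theta$. Then $\int S=0$ and $|S|<1$, so $\kappa(R_\pm)<\kappa$ and (6) applies. Fix the degree of $S$ so large that
$$R_\pm/R_\mp\ge\lambda\kappa\quad\text{on }I_\pm.\tag{7}$$

We claim that, for large $\ell$, every convex criterion has $\max_\pm L(x_\pm)>K(M)$. The theorem then follows from continuity of $L$, density of the regular models, and Theorem 2. Suppose instead that $L(x_\pm)\le K(M)$ along a sequence of orders and criteria with $\ell\to\infty$.

By (4), the symmetric and skew parts of $2\Pi_x-I$ have norms $\sqrt L$ and $\sqrt{L-1}$. Moreover, $\sqrt{K(M)}+\sqrt{K(M)-1}=\sqrt M$. Since $I_+$ and $I_-$ are disjoint,
$$\|1_{I_\mp}\Pi_{x_\pm}1_{I_\pm}\|\le\|\Pi_{x_\pm}-\tfrac12I\|\le\tfrac12\sqrt M.\tag{8}$$
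We shall contradict this.

*Step 1: Localization.* Divide $I_+$ and $I_-$ into cells $D_i$ of equal length $\tau$, with midpoints $\theta_i$. Choose continuous $0\le\chi_i\le1$ supported in $D_i$ with $\int\chi_i^2\ge\lambda\tau/\pi$. For each of the two models, define
$$\omega_i=\int\chi_i^2w,\qquad X_i=G(1_{D_i}\alpha),\qquad Y_i=G(1_{D_i}\beta),$$
with a superscript $\pm$ when needed. These are bounded by Lemma 7(ii). Keeping $\tau$ fixed, pass to a subsequence along which they all converge, and use the same symbols for the limits. Put $a_i=\sqrt{\det X_i}$ and $b_i=\sqrt{\det Y_i}$.

Let $v$ be any of the functions $\chi_iR_\pm$. The Weierstrass theorem, applied to $v/\sin^2\theta$, gives $u_\ell\in\mathcal T_\ell$ with $|u_\ell-v|\le o(1)\sin^2\theta$. By Lemma 7(ii), replacing $u_\ell$ by $v$ changes each integral in (6) by $o(1)$. The same is true of each integral and Gram matrix in Lemma 7(iii) with $f=u_\ell/R_\pm$. Since $\sin\theta\ge\lambda$ on the cells, we obtain in the limit
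$$\omega_i\le2a_i/\lambda,\qquad(\lambda\tau/\pi)^2\le2b_i\omega_i/\lambda .$$
In particular $\omega_i,a_i,b_i>0$, and for each model
$$\sqrt{b_ia_j}\ge\frac{\lambda^2\tau}{2\pi}\sqrt{\omega_j/\omega_i}.\tag{9}$$

From now on $D_i\subset I_-$ and $D_j\subset I_+$. Use the approximants of $\chi_iR_-$ in (6a) and those of $\chi_jR_+$ in (6b). Multiplying the two inequalities eliminates $c$. Passing to the limit and using (7), we get
$$\frac{\omega_j^+}{\omega_i^+}\cdot\frac{\omega_i^-}{\omega_j^-}\ge\lambda^4\kappa^2.\tag{10}$$

*Step 2: Reduction to scalar matrices.* Consider the kernel of $1_{I_-}\Pi_{x_+}1_{I_+}$ given by Lemma 7(i). On each $D_i\times D_j$, replace the denominator by its value at $(\theta_i,\theta_j)$. The function $1/(\cos\theta-\cos\phi)$ is Lipschitz on $I_-\times I_+$. By Lemma 7(ii), the change therefore has Hilbert-Schmidt norm $O(\tau)$, uniformly along the sequence.

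Orthonormalize the components of $\beta$ on each $D_i$ and those of $\alpha$ on each $D_j$. Up to sign, the new operator is then represented by the block matrix
$$Z=\big(d_{ij}\,Y_i^{1/2}JX_j^{1/2}\big),\qquad d_{ij}=\frac1{|\cos\theta_i-\cos\theta_j|}\ge\frac1{|\theta_i-\theta_j|}.$$
By (8), the limiting matrix satisfies $\|Z\|\le\frac12\sqrt M+O(\tau)$. For complex $s$, set
$$Z(s)=\big(d_{ij}\sqrt{b_ia_j}\,(Y_i/b_i)^{s/2}J(X_j/a_j)^{s/2}\big),$$
so that $Z(1)=Z$. Imaginary powers are unitary, so $\|Z(s)\|$ depends only on $\operatorname{Re}s$. A symmetric $2\times2$ matrix $Y$ of determinant one satisfies $JYJ^{-1}=Y^{-1}$, so $\|Z(-1)\|=\|Z(1)\|$. The three-lines theorem gives $\|Z(0)\|\le\|Z\|$.

Now $Z(0)=(d_{ij}\sqrt{b_ia_j})\otimes J$, and the norm of a nonnegative matrix is monotone in its entries. By (9), the first of the matrices
$$\left(\frac{\lambda^2\tau}{\pi|\theta_i-\theta_j|}\sqrt{\frac{\omega_j^+}{\omega_i^+}}\right),\qquad
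\left(\frac{\lambda^2\tau}{\pi|\theta_i-\theta_j|}\sqrt{\frac{\omega_i^-}{\omega_j^-}}\right)\tag{11}$$
has norm at most $\sqrt M+O(\tau)$. The same argument for $1_{I_+}\Pi_{x_-}1_{I_-}$, followed by transposition, gives this bound for the second.

*Step 3: Conclusion.* Average the matrices (11), and apply the arithmetic-geometric mean inequality and (10) to each entry. This yields
$$\lambda^3\sqrt\kappa\ \Big\|\Big(\frac{\tau}{\pi|\theta_i-\theta_j|}\Big)\Big\|\le\sqrt M+O(\tau).$$
The inequality no longer involves the subsequence. As $\tau\to0$, the norm on the left tends to that of $1/(\pi(s+t))$ on $L^2(\delta,\delta')$. Hence $\lambda^4\sqrt\kappa\le\sqrt M$, contrary to the choice of $\lambda$. ■

*Proof of Theorem 4:* We begin with the upper bounds. If $m\le n$, use $\mathbb S$ and note that $K(\kappa(P))\le\kappa(P)\le\gamma^{2m}$. If $n<m$, use the convex criterion $D(Q\|P/\Phi)$. Its weight is $Q/2$, and the proof of Theorem 2 applies with $P$ and $Q$ interchanged. In both cases $L_r\le\gamma^{2\ell}$, and in particular $L\equiv1$ when $\ell=0$.

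For the rest of (i), suppose that $\ell\ge1$ and that $L=1$ at all regular models, hence on $\mathcal M$. Then $w_xV_x=V_x$, so multiplication by $w_x$ has an eigenfunction in $V_x$. This eigenfunction has finitely many zeros, so $w_x$ is constant in $\theta$.

Take $R_\pm\propto|1\mp re^{i\theta}|^2$ with mean one, and put $t=\tan(\theta/2)$. Then
$$R_-/R_+=\frac{\gamma^2+t^2}{1+\gamma^2t^2}\in[\gamma^{-2},\gamma^2].$$
By the symmetry $\theta\mapsto\pi-\theta$, assume $w_{x_+}\ge w_{x_-}$. Lemma 6 with $u=R_-$ gives $\int(R_-/R_+)^2\le\gamma^2$. But $R_-/R_+\ge\gamma^2/2$ on $\{t\le1/\gamma\}$, a set of measure at least $1/(2\gamma)$. This is a contradiction for $\gamma>8$.

For the lower bounds in (ii) and (iii), take $R_\pm\propto|1\mp re^{i\theta}|^{2\ell}$ with mean one. Thus
$$R_+=u_0(1+\gamma^2t^2)^\ell,\qquad R_-=u_0(\gamma^2+t^2)^\ell,$$
where $u_0$ is a constant multiple of $\cos^{2\ell}(\theta/2)$. Both $u_0$ and $t^2u_0$ belong to $\mathcal T_\ell$. Slightly decreasing $r$ in the denominator of $x_\pm$ gives a regular model, so $L(x_\pm)\le L_r$. Inequality (6a) holds with $\kappa=\gamma^{2\ell}$, and by symmetry we may assume $c\le1$.

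For $2\le k\le2\ell$, let $g_k(s)=s^2/(1+s^2)^k$, so that $g_k\le1/k$. The function $g_k(\gamma t)$ lies in $V_{x_+}$ and vanishes at $0$ and $\pi$. For $s=\gamma^{\pm1}t$ we have $1/\sin\theta\le\frac\gamma2(s+1/s)$. Also $g_k(s)^2(s+1/s)\le g_k(s)^{3/2}$, since $k\ge2$. Hence
$$g_k(\gamma^{\pm1}t)^2\le\tfrac12\gamma k^{-3/2}\sin\theta.\tag{12}$$
On the other hand,
$$\int g_k(\gamma t)^2\ge\frac1{\pi\gamma}\int_0^{1/\sqrt k}e^{-2}s^4\,ds\ge\frac1{117\,\gamma k^{5/2}} .$$
The second inequality of Lemma 7(iii), with (12) and $G(\beta)=I$, now gives
$$\int g_k(\gamma t)^2w_+\ge117^{-2}\gamma^{-3}k^{-7/2}.\tag{13}$$

To prove (ii), take $u=\gamma^2t^2u_0$. Then $u/R_+=g_\ell(\gamma t)$ and $u/R_-=\gamma^{4-2\ell}g_\ell(t/\gamma)$. From (6a), (12), (13) and $\int w_-\sin\theta\le8L_r$,
$$117^{-2}\gamma^{-3}\ell^{-7/2}\le4\gamma^{9-2\ell}\ell^{-3/2}L_r,$$
which is the asserted bound.

To prove (iii), take $u=u_0$. Then $u/R_+\ge g_{\ell+1}(\gamma t)$ and $u/R_-\le\gamma^{-2\ell}$, so
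$$117^{-2}\gamma^{-3}(\ell+1)^{-7/2}\le\gamma^{-2\ell}\int w_-.\tag{14}$$
It remains to bound $\int w_-$. At $x_-$, the Takenaka-Malmquist orthonormal basis of $H(B_aB_b)$ consists of $N$ functions with squared modulus $(1-|\zeta|^2)/|1-\zeta z|^2\le\gamma$, where $|\zeta|\le r$. By (5), every $f\in V_{x_-}$ therefore satisfies $\|f\|_\infty^2\le3N\gamma\|f\|^2$.

Consequently, the orthogonal projection of $w_-$ onto $V_{x_-}$ has norm at most $\sqrt{3N\gamma}\int w_-$. Since $w_-\in w_-V_{x_-}$, the description of $L$ by principal angles gives
$$\|w_-\|\le\sqrt{3N\gamma L_r}\int w_- .$$
Put $\eta=1/(12N\gamma L_r)$. The set $\{\sin\theta<\eta\}$ has measure at most $\eta$, so by the Cauchy-Schwarz inequality it carries at most half of $\int w_-$. Therefore
$$\int w_-\le\frac2\eta\int w_-\sin\theta\le192\,N\gamma L_r^2 .$$
Inserting this in (14) proves (iii). ■

## VI. A GLOBAL BOUND AND TWO-STAGE METHODS

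The loss describes small errors. For $\mathbb S$ there is a comparable bound for errors of any size. Let $\varphi(t)=t-1-\log t$, so that $d(\Psi,\Phi)=\int\varphi(\Psi/\Phi)$ is the Itakura-Saito distance.

**Proposition 8:** Let $\Phi\in\mathcal C_+$, let $(\hat P,\hat Q)$ minimize (1) over the closure of $\mathcal M$, and put $\hat\Phi=\hat P/\hat Q$. Then, for every $x=(P,Q)\in\mathcal M$,
$$d(\hat\Phi,\Phi_x)\le\kappa(P)\,d(\Phi,\Phi_x).$$

*Proof:* Let $\hat s\ge0$ be the integrand of (1) at the minimizer. Almost everywhere, the derivative of the integrand in the direction $(P-\hat P,Q-\hat Q)$ is
$$P\log(\hat\Phi/\Phi)+Q(\Phi-\hat\Phi)-\hat s=P\big[\varphi(\Phi/\Phi_x)-\varphi(\hat\Phi/\Phi_x)\big]-\hat s .$$
By convexity, the difference quotients decrease to this derivative and have an integrable majorant. Their integrals are nonnegative by minimality. Monotone convergence gives $\int P\varphi(\hat\Phi/\Phi_x)\le\int P\varphi(\Phi/\Phi_x)$, and the claim follows. ■

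By Proposition 1, the constant in such an inequality must be at least $L(x)$, for any convex criterion and regular $x$. Since $K(\kappa)>\kappa/4$, Theorem 3 shows that at high orders no convex criterion can lower the constant $\kappa$ to $\kappa/4$ on the class $\kappa(P)\le\kappa$.

The continuity of $W$ separates a single criterion from a two-stage method. Dividing the integrand of (1) by a pilot numerator $P_0$ preserves convexity and gives weight $P/(2P_0)$, so $L=1$ wherever $P=P_0$. This is the reweighting idea of [7]. For $\ell\ge1$, however, a pilot computed from $\Phi$ that is exact on regular models cannot be continuous at $\Phi=1$, because regular models accumulate at every pair $(R,R)$.

## VII. CONCLUDING REMARKS

Within the class (2), the worst-case loss of the method in [1] at high orders is exactly what convexity requires. The models that establish this are identifiable but lie near pole-zero cancellations. For the divergences of Theorem 5, the determinant comparison holds at every model.

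We have not determined the exact minimax loss at fixed orders, nor whether a bounded loss is possible when $\min(n,m)$ is one or two. Criteria whose quadratic part couples different frequencies, such as Hankel-norm criteria, and criteria convex in other coordinates are not covered.
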